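# A One-Dimensional Proof of the Privacy of Objective Perturbation for Linear Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Redberg, Koskela and Wang bounded the privacy profile and the Rényi differential privacy of Gaussian objective perturbation for generalized linear models. Their proof and its later refinements compare output densities in $\mathbb{R}^d$ through Hessian determinants. We prove both bounds with one substitution on the real line. The proof uses no matrices and no second derivatives of the loss. It covers every positive regularization strength, convex constraints, nonsmooth regularizers and clipped gradients with no additional step.

## 1 Introduction

Objective perturbation adds a random linear term to a convex training objective and publishes the minimizer. For generalized linear models (GLMs), Redberg et al. (2023) showed that its privacy guarantees are close to those of the Gaussian mechanism and do not depend on the dimension.

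Why should a bound with no dimension in it require a $d$-dimensional Jacobian? One record of a GLM sees the parameter along one direction, so its effect can be cancelled by moving one coordinate of the noise. If we freeze the other coordinates at the outset, all that remains is an increasing map of the real line. Two facts about this map give the whole theorem: it moves points by a bounded amount, and it stretches lengths by a bounded factor.

### 1.1 Our Contributions

- **We give a short, self-contained proof of both main privacy bounds of Redberg et al. (2023).** Their approximate DP bound and their Rényi DP bound (Theorems 3.1 and 3.2, there and here) each follow in a few lines from one inequality, Lemma 3.3. The complete argument is in Appendices A–C.

- **The same proof works under weaker hypotheses.** It needs neither twice differentiability, nor an unconstrained domain, nor the condition $\lambda>\beta$. It applies even when the output has no density, as happens with an $\ell_1$ penalty.

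- **We explain the two gaps between these bounds and the Gaussian mechanism.** The factor of 2 in $\delta$ and the shift in $\epsilon$ come from opposite orderings of the neighboring datasets (Proposition 3.5). This by-product is not used in the main proof.

### 1.2 A Short History of the Privacy Proof

Objective perturbation is due to Chaudhuri and Monteleoni (2008) and Chaudhuri et al. (2011). They match the noise vectors that produce the same output on two datasets, and the later paper bounds the resulting ratio of Jacobian determinants. Kifer et al. (2012) introduced Gaussian noise and reached constraints and nonsmooth regularizers by successive approximation.

Redberg et al. (2023) and Agarwal et al. (2023) noticed that the Gaussian analysis had overlooked the dependence between the noise and the minimizer. Starting from the density-ratio formula of Redberg and Wang (2021), Redberg et al. bounded the privacy loss of a GLM by a shifted half-normal variable.

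The closest later work is Dwork et al. (2024, Section 5). They keep this proof and sharpen its change-of-variables term from $-\log(1-\beta/\lambda)$ to $\log(1+\beta/\lambda)$. Watkins and Arora (2026) extend the Jacobian method to gradient descent iterates. Every proof of these bounds that we know of uses that method. The table shows what replaces each part of it.

| Task | Jacobian method | This paper |
|---|---|---|
| Relating the two output laws | Change of variables in $\mathbb{R}^d$ to obtain output densities | One substitution in $\mathbb{R}$ |
| The term in $\beta/\lambda$ | Ratio of Hessian determinants, rank-one determinant identity, bound on the inverse Hessian | Product of two Lipschitz constants |
| The half-normal term | Bound the privacy loss, then change variables back to the noise | Stay in the noise variable throughout |
| Constraints, nonsmooth regularizers, clipping | Separate approximation or null-set arguments | No additional step |

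Several ingredients are borrowed. Matching noise vectors is the original idea of Chaudhuri and coauthors, and in general form it is called randomness alignment (Zhang and Kifer, 2017). The half-normal variable, and its origin in the projection of the noise on the differing feature vector, are due to Redberg et al. The improved constant is that of Dwork et al. What we add is to condition on the orthogonal noise *before* changing variables, which removes the multivariate analysis.

## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is the other with a single record added. The hockey-stick divergence of two laws is

$$H_{e^\epsilon}(P\|Q)=\sup_S\,\{P(S)-e^\epsilon Q(S)\}.$$

For $P\ll Q$, the Rényi divergences are

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log \mathbb{E}_P\Big[\Big(\frac{dP}{dQ}\Big)^{\alpha-1}\Big]\quad(\alpha>1),\qquad D_1(P\|Q)=\mathbb{E}_P\Big[\log\frac{dP}{dQ}\Big].$$

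A mechanism is $(\epsilon,\delta)$-DP if its output laws on every ordered pair of neighbors satisfy $H_{e^\epsilon}\le\delta$. It is $(\alpha,\epsilon)$-RDP if they satisfy $D_\alpha\le\epsilon$ (Mironov, 2017).

Fix $L,\sigma>0$ and put $\mu=L/\sigma$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$ and $\Phi$ the standard normal CDF. The privacy profile of the Gaussian mechanism (Balle and Wang, 2018) is

$$
\begin{aligned}
G(\epsilon)&:=H_{e^\epsilon}\big(\mathcal N(L,\sigma^2)\,\|\,\mathcal N(0,\sigma^2)\big)
=\int_{\mathbb R}\big[\varphi(s)-e^\epsilon\varphi(s+L)\big]_+\,ds\\
&=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).
\end{aligned}
\tag{2.1}
$$

The last equality holds because the bracket is positive exactly when $s>\sigma^2(\epsilon-\mu^2/2)/L$.

### 2.2 Objective Perturbation

**Assumption 2.1 (GLM loss).** For each record $z$ there are a unit vector $u$ and a convex differentiable function $h:\mathbb R\to\mathbb R$ such that $\ell(\theta;z)=h(u^T\theta)$, $|h'|\le L$, and $h'$ is $\beta$-Lipschitz.

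Redberg et al. take $\ell(\theta;z)=f(x^T\theta;y)$ with $\|x\|\le1$ and $\|\nabla\ell\|\le L$, where $\ell$ is convex and twice differentiable and $f$ is $\beta$-smooth. Such a loss satisfies Assumption 2.1 with $u=x/\|x\|$ and $h(t)=f(\|x\|t;y)$. If $x=0$, any $u$ will do.

Let $\lambda>0$. Let $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be a proper closed convex function that does not depend on the data. The mechanism $\mathcal M(Z)$ draws $b\sim\mathcal N(0,\sigma^2I_d)$ and releases

$$\hat\theta(Z,b)=\arg\min_{\theta\in\mathbb R^d}\ \sum_{z\in Z}\ell(\theta;z)+r(\theta)+\frac\lambda2\|\theta\|^2+b^T\theta .$$

The mechanism of Redberg et al. is the case $r=0$. Infinite values of $r$ encode constraints.

We need one standard fact about minimizers. A $\lambda$-strongly convex function exceeds its minimum by at least $\lambda/2$ times the squared distance to its minimizer. Let $\theta=\hat\theta(Z,b)$ and $\theta'=\hat\theta(Z,b')$. Evaluating each of the two objectives at the other's minimizer and adding gives

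$$\lambda\|\theta-\theta'\|^2\le(b'-b)^T(\theta-\theta').\tag{2.2}$$

In particular $\hat\theta(Z,\cdot)$ is continuous, and hence measurable.

## 3 Privacy Bounds

From now on Assumption 2.1 holds, and $c$ is any number with

$$c\ \ge\ \log(1+\beta/\lambda).$$

When $\lambda>\beta$ we may take $c=-\log(1-\beta/\lambda)$, since $(1+\beta/\lambda)(1-\beta/\lambda)\le1$. This choice gives the theorems of Redberg et al. The smallest choice gives the constant of Dwork et al.

### 3.1 Approximate DP Bound

**Theorem 3.1 (Privacy profile).** *Let $\epsilon\ge0$ and $\hat\epsilon=\epsilon-c-\mu^2/2$. Objective perturbation is $(\epsilon,\delta(\epsilon))$-DP with*

$$
\delta(\epsilon)=\begin{cases}2\,G(\epsilon-c)&\text{if }\hat\epsilon\ge0,\\[2pt] 1-e^{\hat\epsilon}+2e^{\hat\epsilon}\,G(\mu^2/2)&\text{if }\hat\epsilon<0.\end{cases}
$$

This is the bound that Redberg et al. derive in their Appendix D.2. The statement displayed in their main text differs from it by two misprints. Appendix E shows that both corrections are necessary.

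### 3.2 Rényi Differential Privacy Bound

**Theorem 3.2 (RDP).** *Let $X\sim\mathcal N(0,\mu^2)$. For every $\alpha>1$, objective perturbation is $(\alpha,\epsilon)$-RDP with*

$$\epsilon=c+\frac{\mu^2}2+\frac1{\alpha-1}\log\mathbb E\,e^{(\alpha-1)|X|}.$$

*For $\alpha=1$ one may take $\epsilon=c+\mu^2/2+\mathbb E|X|$, which is at most $c+\mu^2/2+\log\mathbb E\,e^{|X|}$.*

### 3.3 One Inequality Behind Both Bounds

The following lemma has the form of pure differential privacy, with the budget replaced by a function of one noise coordinate.

**Lemma 3.3 (Comparison of events).** *Let $Z,Z'$ be neighbors, in either order, and let $u$ be the unit vector of the record in which they differ. Put*

$$W=c+\frac{\mu^2}{2}+\frac{L}{\sigma^2}\,|u^Tb| .$$

*Then for every Borel set $S\subseteq\mathbb R^d$,*

$$\Pr\big[\hat\theta(Z',b)\in S\big]\ \ge\ \mathbb E\big[e^{-W}\,\mathbf 1\{\hat\theta(Z,b)\in S\}\big].$$

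The variable $W$ has the law of $c+\mu^2/2+|X|$. Appendix A proves the lemma, and Appendices B and C deduce the two theorems.

*Remark 3.4 (Gradient clipping).* Clipping the gradient $h'(u^T\theta)\,u$ at norm $C$ truncates $h'$ to $[-C,C]$ (cf. Song et al., 2021). The truncation is still nondecreasing and $\beta$-Lipschitz, so both theorems apply with $L=C$. The clipped loss need not be twice differentiable, a case that Redberg et al. leave to the reader in their Appendix F.2.

### 3.4 Distance to Optimality

Compared with the Gaussian profile $G(\epsilon)$, Theorem 3.1 pays a factor of 2 and a shift by $c$. Each ordering of the datasets needs only one of the two.

**Proposition 3.5 (The two orderings).** *Let $Z_1=Z_0\cup\{z\}$ and $\epsilon\ge c$. Then*

$$H_{e^\epsilon}\big(\mathcal M(Z_0)\|\mathcal M(Z_1)\big)\le2\,G(\epsilon),\qquad H_{e^\epsilon}\big(\mathcal M(Z_1)\|\mathcal M(Z_0)\big)\le G(\epsilon-c).$$

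*If also $\beta>0$ and $\epsilon\ge\mu^2(\tfrac12+\lambda/\beta)$, a one-dimensional Huber loss attains the first bound.*

The proof is in Appendix D.

## 4 Conclusion

Once the orthogonal noise is fixed, adding a record to a GLM reparametrizes a single Gaussian variable. The displacement of this reparametrization gives the half-normal term in the privacy bounds, and its slope gives the term in $\beta/\lambda$. The rest of the objective enters only through strong convexity.

## References

- N. Agarwal, S. Kale, K. Singh and A. Thakurta. Differentially private and lazy online convex optimization. *COLT*, 2023.
- B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. *ICML*, 2018.
- K. Chaudhuri and C. Monteleoni. Privacy-preserving logistic regression. *NIPS*, 2008.
- K. Chaudhuri, C. Monteleoni and A. D. Sarwate. Differentially private empirical risk minimization. *JMLR* 12, 2011.
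- C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682, 2024.
- D. Kifer, A. Smith and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. *COLT*, 2012.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- R. Redberg, A. Koskela and Y.-X. Wang. Improving the privacy and practicality of objective perturbation for differentially private linear learners. *NeurIPS*, 2023. arXiv:2401.00583.
- R. Redberg and Y.-X. Wang. Privately publishable per-instance privacy. *NeurIPS*, 2021.
- S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.
- D. Zhang and D. Kifer. LightDP: towards automating differential privacy proofs. *POPL*, 2017.

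# Appendix

## A Reduction to One Noise Coordinate

*Proof of Lemma 3.3.* Call the smaller dataset $Z_0$ and the larger $Z_1=Z_0\cup\{z\}$, where $\ell(\theta;z)=h(u^T\theta)$. Write $b=w-su$ with $w\perp u$. Then $s\sim\mathcal N(0,\sigma^2)$ is independent of $w$, so it suffices to prove the inequality for each fixed $w$.

Put $\theta_i(s)=\hat\theta(Z_i,w-su)$, and let $J$ be the objective for $Z_0$ with noise $w$. Thus

$$\theta_0(s)\ \text{ minimizes }\ J(\theta)-s\,u^T\theta,\qquad \theta_1(s)\ \text{ minimizes }\ J(\theta)+h(u^T\theta)-s\,u^T\theta .$$

**Matching the outputs.** Define

$$m(s)=u^T\theta_0(s),\qquad T(s)=s+h'(m(s)).$$

The convex function $\theta\mapsto h(u^T\theta)-h'(m(s))\,u^T\theta$ has zero gradient at $\theta_0(s)$. So $\theta_0(s)$ minimizes both this function and $J(\theta)-s\,u^T\theta$. It therefore minimizes their sum, $J(\theta)+h(u^T\theta)-T(s)\,u^T\theta$. That is,

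$$\theta_1(T(s))=\theta_0(s).\tag{A.1}$$

**Bounding the map.** By (2.2),

$$\lambda\,(m(t)-m(s))^2\le(t-s)\,(m(t)-m(s)),$$

so $m$ is nondecreasing and $(1/\lambda)$-Lipschitz. Since $h'$ is nondecreasing, $\beta$-Lipschitz and bounded by $L$,

$$|T(s)-s|\le L,\qquad 1\le\frac{T(t)-T(s)}{t-s}\le1+\frac\beta\lambda\le e^c\quad(s\ne t).\tag{A.2}$$

Hence $T$ is a bijection of $\mathbb R$. Both $T$ and $T^{-1}$ are increasing and Lipschitz, have slopes at least $e^{-c}$, and move each point by at most $L$.

**Substituting.** Let $A$ and $A'$ be the sets of $s$ for which the outputs on $Z$ and on $Z'$, respectively, lie in $S$. By (A.1), $A'=R(A)$, where $R=T$ if $Z=Z_0$ and $R=T^{-1}$ if $Z=Z_1$. The map $R$ is increasing and absolutely continuous, so the substitution rule applies. Using $R'\ge e^{-c}$ almost everywhere and $|R(s)|\le|s|+L$,

$$\int_{A'}\varphi(t)\,dt=\int_A\varphi(R(s))\,R'(s)\,ds\ \ge\ \int_Ae^{-c}\varphi(|s|+L)\,ds=\int_Ae^{-W}\varphi(s)\,ds.\tag{A.3}$$

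This is the claimed inequality for fixed $w$. ∎

## B RDP Analysis

*Proof of Theorem 3.2.* Let $P$ be the law of $\theta=\hat\theta(Z,b)$ and $Q$ the law of $\hat\theta(Z',b)$. By Lemma 3.3, applied in both orders, $P$ and $Q$ have the same null sets. Put $q=dQ/dP$. The lemma says that $\mathbb E[q(\theta)\mathbf 1_S(\theta)]\ge\mathbb E[e^{-W}\mathbf 1_S(\theta)]$ for all $S$, so

$$q(\theta)\ge\mathbb E[e^{-W}\mid\theta]\quad\text{almost surely.}$$

The functions $v\mapsto v^{1-\alpha}$ (for $\alpha>1$) and $v\mapsto-\log v$ are decreasing and convex. Conditional Jensen therefore gives

$$e^{(\alpha-1)D_\alpha(P\|Q)}=\mathbb E\big[q(\theta)^{1-\alpha}\big]\le\mathbb E\,e^{(\alpha-1)W},\qquad D_1(P\|Q)=\mathbb E[-\log q(\theta)]\le\mathbb E\,W .$$

Since $W$ has the law of $c+\mu^2/2+|X|$, these are the stated bounds. Finally, $\mathbb E|X|\le\log\mathbb E\,e^{|X|}$ by Jensen's inequality. ∎

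## C Hockey-stick Divergence Analysis

*Proof of Theorem 3.1.* With $P$ and $Q$ as above, Lemma 3.3 gives, for every $S$,

$$P(S)-e^\epsilon Q(S)\le\mathbb E\big[1-e^{\epsilon-W}\big]_+=2\int_0^\infty\big[\varphi(s)-e^{\epsilon-c}\varphi(s+L)\big]_+\,ds.\tag{C.1}$$

The last bracket is positive exactly when $s>\sigma^2\hat\epsilon/L$.

If $\hat\epsilon\ge0$, extending the integral to all of $\mathbb R$ changes nothing, and the right side is $2G(\epsilon-c)$.

If $\hat\epsilon<0$, the positive part can be dropped, and the right side is $1-2e^{\epsilon-c}\Phi(-\mu)$. This equals the stated expression, because $G(\mu^2/2)=\frac12-e^{\mu^2/2}\Phi(-\mu)$ by (2.1). ∎

*Remark C.1 (Dominating pair).* Inequality (C.1) holds for every real $\epsilon$. Its right side is $H_{e^\epsilon}(P_*\|Q_*)$, where $P_*$ and $Q_*$ have densities $2\varphi(s)$ and $2e^{-c}\varphi(s+L)$ on $[0,\infty)$, and $Q_*$ puts its remaining mass at $-1$. So we also recover the half-normal dominating pair that Redberg et al. use for composition.

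## D The Two Orderings

*Proof of Proposition 3.5.* We keep the notation of Appendix A.

**First bound.** Here $Z=Z_0$ and $R=T$, so $R'\ge1$. Thus (A.3) and (C.1) hold with $c$ replaced by $0$. The right side of (C.1) is then at most $2G(\epsilon)$.

**Second bound.** Here $Z=Z_1$, and $R=T^{-1}$ has slopes in $[e^{-c},1]$. For fixed $w$, the first equality in (A.3) gives

$$\int_A\varphi-e^\epsilon\int_{A'}\varphi\ \le\ \int_{\mathbb R}\big[\varphi(s)-e^{\epsilon-c}\varphi(R(s))\big]_+\,ds .$$

Since $\epsilon\ge c$, the integrand vanishes outside the set

$$E=\{s:|R(s)|>|s|\}=\{s:(s-R(s))(s+R(s))<0\}.$$

Both factors are nondecreasing in $s$, so the sign patterns $(-,+)$ and $(+,-)$ cannot both occur.

- If the pattern on $E$ is $(-,+)$, then $0<R(s)\le s+L$ there, so $\varphi(R(s))\ge\varphi(s+L)$.
- If it is $(+,-)$, then $s-L\le R(s)<0$ there, so $\varphi(R(s))\ge\varphi(s-L)$.

In both cases (2.1) and the symmetry of $\varphi$ bound the integral by $G(\epsilon-c)$. Averaging over $w$ gives the claim.

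**Equality in the first bound.** Take $d=1$, $r=0$, $Z_0=\emptyset$, $u=1$ and $h'(t)=\max\{-L,\min\{L,\beta t\}\}$. Then $\theta_0(s)=s/\lambda$, and $T(s)=s+L\operatorname{sign}(s)$ for $|s|\ge\lambda L/\beta$.

The hypothesis on $\epsilon$ says that $\tau:=\sigma^2(\epsilon-\mu^2/2)/L$ is at least $\lambda L/\beta$. The event $\{|\theta|\ge\tau/\lambda\}$ has probability $2\Phi(-\tau/\sigma)$ under $Z_0$. By (A.1), it has probability $2\Phi(-(\tau+L)/\sigma)$ under $Z_1$. The first probability minus $e^\epsilon$ times the second is $2G(\epsilon)$, by (2.1). ∎

## E Two Misprints in the Original Statement

The displayed Theorem 3.1 of arXiv:2401.00583 differs in two places from the bound derived in its Appendix D.2. To see that the appendix has the right version, take $d=1$ and $\ell(\theta;z)=L\theta$, and compare the empty dataset with a single record. This loss is $\beta$-smooth for every $\beta\ge0$. As Redberg et al. observe, it yields the Gaussian mechanism, so any valid bound must satisfy $\delta(\epsilon)\ge G(\epsilon)$.

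1. The display subtracts $\log(1-\beta/\lambda)$ from $\epsilon$, whereas the proof subtracts its absolute value. With the displayed sign, $\delta(\epsilon)$ would tend to $0$ as $\beta\uparrow\lambda$, although $G(\epsilon)>0$.

2. The second case of the display has $G(\mu^2)$, whereas the proof has $G(\mu^2/2)$. Take $\beta=0$ and $\epsilon=\mu^2/2-0.1$, and let $\mu\to\infty$. The displayed bound would tend to $1-e^{-0.1}<0.1$, although $G(\epsilon)\to1/2$.

With these two corrections, their statement is Theorem 3.1 above with $r=0$ and $c=-\log(1-\beta/\lambda)$.
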